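# STOCHASTIC DIVERGENCES ON A FINITE STATE SPACE: AN ELEMENTARY PROOF OF THEIR DUALITY WITH RISK

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rockafellar characterized the stochastic divergences on a finite state space by the behavior of their dual risk measures on very small and very large losses. We prove that characterization directly from the compactness of the probability simplex and a test on point masses. The proof uses no separation theorem, no subgradients and no theory of recession functions. It also shows that one test direction per state suffices, and it identifies the one degenerate exception to the accompanying assertion that the risk measure is not positively homogeneous.

In the same finite setting, the companion theorems on regret, divergence neighborhoods and the subaverse risk quadrangle are derived with two further tools: biconjugation and a comparison of slopes in the plane. Both are proved here.

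**Keywords:** *stochastic divergences, coherent measures of risk, distributional robustness, measures of regret, subaversity, risk quadrangle.*

## 1 Penalized expectations

Suppose a loss $X(\omega)$ depends on a state $\omega$ in a finite set $\Omega$, and the nominal distribution $P_0$ of that state is only partly trusted. One response is to let every distribution $P$ compete, charging it a penalty $\mathcal J(P)\ge 0$ for implausibility. The loss is then assessed by

$$\mathcal R(X)=\max_P\{\,E_P[X]-\mathcal J(P)\,\}.$$

The size of the loss governs how much the penalty matters. When $X$ is scaled down, only distributions with penalty near zero remain competitive. When $X$ is scaled up, every finite penalty becomes negligible.

Rockafellar [9] defined *stochastic divergences* by one condition on the zeros of $\mathcal J$ and another on the set where $\mathcal J$ is finite. His Theorem 3.5, which we take as the main theorem of that paper, translates the two conditions into properties of $\mathcal R$ at the two ends of the scale. Its proof identifies the limits with support functions. It draws on conjugate duality and on Theorems 8.5, 13.3, 23.4, 23.5 and 25.1 of [8].

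On a simplex, all of that can be avoided. A distribution that is nowhere larger than $P_0$ equals $P_0$, and a distribution that gives weight 1 to a state is the point mass there. These two observations replace the recovery of a convex set from its support function. A single inequality, used twice, replaces the differential theory.

The ingredients have precedents. Dual representations of risk go back to Artzner et al. [1], and the penalized form is treated by Föllmer and Schied [5]. Barrieu and El Karoui [2] studied both scaling limits of a convex risk measure. Differentiating a maximum by following its maximizers is the method of Danskin [4]. Zhang, Yang and Gao [11] reduced Wasserstein duality to convexity in one variable, and our treatment of neighborhoods follows that idea. Regret formulas come from Ben-Tal and Teboulle [3] and the quadrangle of Rockafellar and Uryasev [10]. Grechuk, Malandii, Rockafellar and Uryasev [6] have since developed divergences and subaverse quadrangles on $\mathcal L^p$ spaces. We make no claim in that generality. What is offered here is a simpler derivation of the finite-state theorems of [9].

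Section 2 fixes the terminology. Section 3 proves the main theorem, using nothing from Section 2 beyond the definitions and formula (2.1). Sections 4 and 5 go on to Theorems 4.1, 4.3, 4.6, 5.3 and 5.6 of [9]. No result of [8] or [9] is assumed.

## 2 Coherency and its dual description

Throughout, $\Omega$ is finite. Let $\mathbf L$ be the space of real functions on $\Omega$, with inner product $\langle X,Y\rangle=\sum_\omega X(\omega)Y(\omega)$ and Euclidean norm $|X|$. Numbers also stand for constant functions. Put

$$\mathbf L_+=\{Y\in\mathbf L\mid Y\ge0\},\qquad \mathbf P=\{P\in\mathbf L_+\mid\langle1,P\rangle=1\},\qquad E_P[X]=\langle X,P\rangle .$$

The function $1_\omega$, equal to 1 at $\omega$ and 0 elsewhere, serves both as a loss and as a point mass.

Functionals take values in $(-\infty,\infty]$, and those given on $\mathbf P$ or $\mathbf L_+$ are extended by $\infty$. A functional $f$ is *closed* if it is lower semicontinuous, and $\operatorname{dom}f$ is the set where it is finite. Its conjugate is $f^*(X)=\sup_Y\{\langle X,Y\rangle-f(Y)\}$. The *indicator* of a set is 0 on the set and $\infty$ off it.

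**Definition 2.1** (risk measures and graduators [9]). *A functional $\mathcal R$ on $\mathbf L$ is a coherent measure of risk in the general sense if*

- (R1) *$\mathcal R$ is closed and convex,*
- (R2) *$\mathcal R(C)=C$ for constants $C$,*
- (R3) *$X\le X'$ implies $\mathcal R(X)\le\mathcal R(X')$.*

*It is coherent in the basic sense if also*

- (R4) *$\mathcal R(\lambda X)=\lambda\mathcal R(X)$ for $\lambda>0$.*

*A coherent graduator is a closed convex functional $\mathcal J:\mathbf P\to[0,\infty]$ that vanishes somewhere.*

The risk measure of a coherent graduator $\mathcal J$ is

$$\mathcal R(X)=\mathcal J^*(X)=\max_{P\in\mathbf P}\{\,E_P[X]-\mathcal J(P)\,\}.\tag{2.1}$$

The maximum is attained because $\mathbf P$ is compact and $\mathcal J$ is closed. Properties (R1)–(R3) can be read off the formula.

The remaining two facts in this section are classical. They are needed only to show that correspondences are one-to-one and onto. For the first we use the proximal points of Moreau [7].

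**Proposition 2.2** (biconjugation). *Let $f$ be closed, convex and somewhere finite, with $f(W)\ge-|W|$ for all $W\in\mathbf L$. Then $f^{**}=f$.*

**Proof.** By definition $f^{**}\le f$. Fix $Z$ with $f^{**}(Z)<\infty$. For $k=1,2,\dots$, the closed function $f(W)+k|W-Z|^2$ tends to $\infty$ with $|W|$, so it has a minimizer $Z_k$. Compare $Z_k$ with $Z_k+t(W-Z_k)$, use convexity, and let $t\searrow0$. This gives

$$f(W)\ge f(Z_k)+\langle W-Z_k,Y_k\rangle\ \text{ for all }W,\qquad\text{where }Y_k=2k(Z-Z_k).$$

Hence $f^*(Y_k)=\langle Z_k,Y_k\rangle-f(Z_k)$, and so $f^{**}(Z)\ge f(Z_k)+2k|Z-Z_k|^2$. Since $f(Z_k)\ge-|Z|-|Z-Z_k|$, this forces $Z_k\to Z$. Therefore $f(Z)\le\liminf_k f(Z_k)\le f^{**}(Z)$. □

**Theorem 2.3** (graduators and risk). *Formula (2.1) is a bijection from the coherent graduators onto the coherent measures of risk in the general sense.*

**Proof.** Proposition 2.2 recovers $\mathcal J$ as $\mathcal R^*$. Conversely, let $\mathcal R$ satisfy (R1)–(R3). Then $\mathcal R(X)\ge\min X\ge-|X|$, so $\mathcal R=\mathcal J^*$ for the closed convex functional $\mathcal J=\mathcal R^*$. In the supremum defining $\mathcal J(Y)$, take $X=0$, then $X=-t1_\omega$ with $t>0$, then $X=C$:

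$$\mathcal J(Y)\ge0,\qquad \mathcal J(Y)\ge-tY(\omega),\qquad \mathcal J(Y)\ge C(\langle1,Y\rangle-1).$$

Thus $\operatorname{dom}\mathcal J\subset\mathbf P$. Finally $\inf\mathcal J=-\mathcal R(0)=0$, and the infimum is attained by compactness. □

## 3 Recognizing stochastic divergences from point masses

Fix $P_0\in\mathbf P$, not necessarily of full support. Write $P_0\text{-}\max X$ for the largest value of $X$ on $\operatorname{supp}P_0=\{\omega\mid P_0(\omega)>0\}$. We keep the axiom labels of [9].

**Definition 3.1** (stochastic divergence [9]). *A stochastic divergence from $P_0$ is a coherent graduator $\mathcal J$ such that*

- (I3) *$\mathcal J(P)=0$ if and only if $P=P_0$,*
- (I4) *$\operatorname{cl}\operatorname{dom}\mathcal J$ contains every $P\in\mathbf P$ with $\operatorname{supp}P\subset\operatorname{supp}P_0$.*

If $\mathcal F=\mathcal K^*$ for any functional $\mathcal K\ge0$ that is somewhere finite, then

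$$\frac{\mathcal F(\tau X)}{\tau}=\sup_{Y\in\operatorname{dom}\mathcal K}\Big\{\langle X,Y\rangle-\frac{\mathcal K(Y)}{\tau}\Big\}\qquad(\tau>0).\tag{3.1}$$

The right side is nondecreasing in $\tau$. Its limit at $\infty$ is therefore a supremum over $\tau$, and exchanging the two suprema gives

$$\mathcal F^\infty(X):=\lim_{\tau\nearrow\infty}\frac{\mathcal F(\tau X)}{\tau}=\sup_{Y\in\operatorname{dom}\mathcal K}\langle X,Y\rangle .\tag{3.2}$$

**Theorem 3.2** (the risk measures dual to divergences). *Let $\mathcal J$ be a coherent graduator with risk measure $\mathcal R$.*

(a) *Axiom (I3) holds if and only if*

$$\mathcal R(X)\ge E_{P_0}[X]\quad\text{and}\quad\lim_{\tau\searrow0}\mathcal R(\tau X)/\tau=E_{P_0}[X]\qquad\text{for all }X.\tag{3.3}$$

*This is also equivalent to $\mathcal R$ being differentiable at $0$ with $\nabla\mathcal R(0)=P_0$.*

(b) *Axiom (I4) holds if and only if*

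$$\lim_{\tau\nearrow\infty}\mathcal R(\tau X)/\tau\ \ge\ P_0\text{-}\max X\qquad\text{for all }X.\tag{3.4}$$

*Thus the stochastic divergences from $P_0$ are exactly the coherent graduators whose risk measures satisfy (3.3) and (3.4). In both conditions it suffices to test $X=1_\omega$ for $\omega\in\Omega$.*

**Proof.** (a) Assume (I3), and let $P_X$ attain the maximum in (2.1). Since $P_0$ competes in that maximum with penalty 0,

$$0\le\mathcal R(X)-E_{P_0}[X]=\langle X,P_X-P_0\rangle-\mathcal J(P_X).\tag{3.5}$$

Let $X\to0$. By (3.5), $\mathcal J(P_X)\to0$. As $\mathcal J$ is closed, every cluster point of $P_X$ in the compact set $\mathbf P$ is a zero of $\mathcal J$, so $P_X\to P_0$. By (3.5) again,

$$0\le\mathcal R(X)-E_{P_0}[X]\le|X|\,|P_X-P_0|=o(|X|).$$

This gives both the differentiability and (3.3).

Conversely, either of those properties implies $\mathcal R(\tau1_\omega)/\tau\to P_0(\omega)$ as $\tau\searrow0$. Any zero $P$ of $\mathcal J$ has $P(\omega)\le\mathcal R(\tau1_\omega)/\tau$ by (2.1). Hence $P\le P_0$, and so $P=P_0$. Since $\mathcal J$ has a zero, (I3) holds.

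(b) By (3.2), the limit in (3.4) is the maximum of $E_P[X]$ over the compact convex set $\operatorname{cl}\operatorname{dom}\mathcal J$. Under (I4) this set contains $1_\omega$ for each $\omega\in\operatorname{supp}P_0$, which gives (3.4).

Conversely, for such $\omega$, (3.4) at $X=1_\omega$ provides a distribution $P$ in the set with $P(\omega)\ge1$, that is, $P=1_\omega$. The set then contains the convex hull of these point masses, which is (I4). □

**Corollary 3.3** (failure of homogeneity). *The risk measure of a stochastic divergence $\mathcal J$ is coherent in the basic sense if and only if $P_0$ is a point mass and $\mathcal J$ is the indicator of $\{P_0\}$.*

**Proof.** Under (R4), $\mathcal R(\tau X)/\tau$ does not depend on $\tau$, so $\mathcal R^\infty=E_{P_0}$ by (3.3). By (3.2) at $X=1_\omega$, every $P\in\operatorname{dom}\mathcal J$ has $P\le P_0$. Thus $\operatorname{dom}\mathcal J=\{P_0\}$, and (I4) makes $P_0$ a point mass. Conversely, the indicator of $\{P_0\}$ gives the linear functional $E_{P_0}$. □

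Theorem 3.2 and Corollary 3.3 together give Theorem 3.5 of [9], with one correction. The last sentence of that theorem rules out basic coherency without exception, but the exception does occur. Kullback–Leibler divergence from a point mass $1_\omega$ has $\mathcal R(X)=X(\omega)$.

## 4 Minimization formulas from a line in the plane

The formulas for neighborhoods and for regret each remove one scalar constraint by means of a multiplier. Both multipliers come from the following fact, which is the familiar one-step extension in the proof of the Hahn–Banach theorem.

**Proposition 4.1** (comparison of slopes). *Let $A\subset\mathbb R^2$ be convex and contain points $(s,t)$ with $s>0$ and with $s<0$. Let $v\in\mathbb R$ satisfy $t\le v$ whenever $(0,t)\in A$. Then there is $c\in\mathbb R$ with $t\le v+cs$ on all of $A$.*

**Proof.** Take $(s,t),(s',t')\in A$ with $s>0>s'$. The segment joining them meets the vertical axis at height $(st'-s't)/(s-s')\le v$. This rearranges to $(t-v)/s\le(t'-v)/s'$. Let $c$ be the supremum of the quotients on the left. □

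**Proposition 4.2** (two multiplier formulas). *Let $\mathcal K:\mathbf L_+\to[0,\infty]$ be convex, not necessarily closed, and let $\mathcal F=\mathcal K^*$.*

(a) *If $\mathcal K$ has a zero and $0<\beta<\infty$, then*

$$\sup\{\langle X,Y\rangle\mid\mathcal K(Y)\le\beta\}=\min_{\lambda\ge0}\{\lambda\beta+\lambda\mathcal F(X/\lambda)\},\tag{4.1}$$

*where the expression at $\lambda=0$ means its limit $\mathcal F^\infty(X)$. The infimum over $\lambda>0$ therefore has the same value.*

(b) *If $\langle1,Y\rangle-1$ takes both signs on $\operatorname{dom}\mathcal K$, then*

$$\sup_{P\in\mathbf P}\{E_P[X]-\mathcal K(P)\}=\min_C\{C+\mathcal F(X-C)\},\tag{4.2}$$

*and the minimizers form a nonempty compact interval.*

**Proof.** In each case let $v$ be the left side.

(a) By (3.1) and (3.2), the expression being minimized equals

$$\sup_{Y\in\operatorname{dom}\mathcal K}\{\langle X,Y\rangle-\lambda(\mathcal K(Y)-\beta)\}.$$

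This is at least $v$, which settles the case $v=\infty$. Otherwise apply Proposition 4.1 to

$$A=\{(b-\beta,\langle X,Y\rangle)\mid\mathcal K(Y)\le b<\infty\}.$$

A zero of $\mathcal K$ puts a horizontal half-line with $s\ge-\beta$ in $A$. That supplies both signs of $s$ and forces $c\ge0$. At $\lambda=c$ the expression is at most $v$.

(b) By convexity $\operatorname{dom}\mathcal K$ meets $\mathbf P$, so $-\infty<v\le\max X$. The expression being minimized equals

$$\sup_{Y\in\operatorname{dom}\mathcal K}\{\langle X,Y\rangle-\mathcal K(Y)-C(\langle1,Y\rangle-1)\},$$

which is at least $v$. Proposition 4.1, applied to

$$A=\{(\langle1,Y\rangle-1,\,t)\mid Y\in\operatorname{dom}\mathcal K,\ t\le\langle X,Y\rangle-\mathcal K(Y)\},$$

makes it at most $v$ when $C=c$. As a function of $C$, the expression is a supremum of affine functions with slopes of both signs. It is therefore closed and convex, and it tends to $\infty$ with $|C|$. □

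**Definition 4.3** (regret and its dual axioms [9]). *A functional $\mathcal V$ on $\mathbf L$ is a coherent measure of regret if*

- (V1) *$\mathcal V$ is closed and convex,*
- (V2) *$\mathcal V(C)\ge C$ for all constants, with equality exactly on a bounded set containing $0$,*
- (V3) *$X\le X'$ implies $\mathcal V(X)\le\mathcal V(X')$.*

*Positive homogeneity of $\mathcal V$ is called* (V4). *The dual axioms, for $\mathcal K:\mathbf L_+\to[0,\infty]$, are*

- (K1), (K2) *$\mathcal K$ is convex and closed,*
- (K3) *$\mathcal K$ vanishes at some point of $\mathbf P$,*
- (K4) *$\langle1,Y\rangle-1$ takes both signs on $\operatorname{dom}\mathcal K$.*

**Theorem 4.4** (regret, its dual, and its risk). *The formula $\mathcal V=\mathcal K^*$ is a bijection from the functionals satisfying (K1)–(K4) onto the coherent measures of regret. The restriction $\mathcal J$ of $\mathcal K$ to $\mathbf P$ is a coherent graduator, and its risk measure satisfies*

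$$\mathcal R(X)=\min_C\{C+\mathcal V(X-C)\},\tag{4.3}$$

$$\mathcal R^\infty(X)=\min_C\{C+\mathcal V^\infty(X-C)\}.\tag{4.4}$$

*The minimizers in (4.3) form a nonempty compact interval, and (V4) implies (R4).*

**Proof.** Let $\mathcal K$ satisfy (K1)–(K4). Its restriction is plainly a coherent graduator. Proposition 4.2(b) gives (4.3) and the interval of minimizers. Applied to the indicator of $\operatorname{dom}\mathcal K$, it gives (4.4) by way of (3.2). Rescaling $C$ in (4.3) shows that (V4) implies (R4).

Properties (V1) and (V3) can be read off $\mathcal V=\mathcal K^*$. Property (V2) follows from (4.3) at $X=0$, with its compact set of minimizers, and from $\mathcal V(0)=-\min\mathcal K=0$. Proposition 2.2 recovers $\mathcal K$ as $\mathcal V^*$.

Conversely, let $\mathcal V$ be a coherent measure of regret. Then $\mathcal V(X)\ge\mathcal V(\min X)\ge-|X|$, so $\mathcal V=\mathcal K^*$ for the closed convex functional $\mathcal K=\mathcal V^*$. The first two tests in the proof of Theorem 2.3 give $\mathcal K\ge0$ and $\operatorname{dom}\mathcal K\subset\mathbf L_+$. If (K4) failed, we would have $\mathcal V(C)\le C$ for all $C\ge0$ or for all $C\le0$, contrary to (V2). So (4.2) applies, and at $X=0$ it gives $\inf_{\mathbf P}\mathcal K=0$ by (V2). Compactness yields (K3). □

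In view of Theorem 2.3, a coherent regret $\mathcal V$ thus produces a given risk measure through (4.3) exactly when $\mathcal K$ extends that risk measure's graduator.

**Theorem 4.5** (regret belonging to a divergence). *In Theorem 4.4, $\mathcal J$ is a stochastic divergence from $P_0$ if and only if*

- (K5) *$P_0$ is the only zero of $\mathcal K$ in $\mathbf P$, and $\operatorname{cl}\operatorname{dom}\mathcal K$ contains every $P\in\mathbf P$ with $\operatorname{supp}P\subset\operatorname{supp}P_0$.*

*This holds in turn if and only if, for all $X$,*

- (V5) *$\inf_C\{C+\mathcal V'(0;X-C)\}=E_{P_0}[X]$, where $\mathcal V'(0;Z)=\lim_{\tau\searrow0}\mathcal V(\tau Z)/\tau$,*
- (V6) *$\mathcal V^\infty(X)\ge P_0\text{-}\max X$.*

**Proof.** The first half of (K5) is (I3). By (3.1), the limit defining $\mathcal V'$ is an infimum. Exchanging two infima and using (4.3), we get

$$\inf_C\{C+\mathcal V'(0;X-C)\}=\inf_{\tau>0}\inf_C\frac{\tau C+\mathcal V(\tau X-\tau C)}{\tau}=\inf_{\tau>0}\frac{\mathcal R(\tau X)}{\tau}.$$

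So (V5) is equivalent to (3.3), and hence to (I3).

Next, (I4) implies the second half of (K5), because $\operatorname{dom}\mathcal J\subset\operatorname{dom}\mathcal K$. That half implies (V6) by (3.2). Condition (V6) implies (3.4) by (4.4), since $C+P_0\text{-}\max(X-C)=P_0\text{-}\max X$. Finally, (3.4) implies (I4) by Theorem 3.2. □

The argument does not require $\mathcal V$ to be finite, even near the origin.

**Theorem 4.6** (worst cases over neighborhoods). *Let $\mathcal J$ be a stochastic divergence from $P_0$ with risk measure $\mathcal R$, and let $0<\beta<\infty$. Then*

$$\mathcal R_\beta(X):=\max\{E_P[X]\mid\mathcal J(P)\le\beta\}=\inf_{\lambda>0}\{\lambda\beta+\lambda\mathcal R(X/\lambda)\}.$$

*If $\mathcal V$ is a coherent measure of regret producing $\mathcal R$, then*

$$\mathcal V_\beta(X):=\inf_{\lambda>0}\{\lambda\beta+\lambda\mathcal V(X/\lambda)\}$$

*is a positively homogeneous coherent measure of regret producing $\mathcal R_\beta$. Both infima become minima when $\lambda=0$ is admitted as in (4.1).*

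**Proof.** Apply (4.1) to $\mathcal J$ and to $\mathcal K=\mathcal V^*$. The first application gives the formula for $\mathcal R_\beta$. The second shows that $\mathcal V_\beta$ is the conjugate of the indicator of $\{\mathcal K\le\beta\}$, so it is positively homogeneous.

That indicator plainly satisfies (K1)–(K3). It also satisfies (K4). Indeed, for $Y\in\operatorname{dom}\mathcal K$ and small $t>0$, the point $(1-t)P_0+tY$ lies in $\{\mathcal K\le\beta\}$ and on the same side of the hyperplane $\langle1,\cdot\rangle=1$ as $Y$. Theorem 4.4 finishes the proof. □

Theorems 4.4–4.6 contain Theorems 4.1, 4.3 and 4.6 of [9].

## 5 Completing the risk quadrangle

Assume now that $\operatorname{supp}P_0=\Omega$, and write $E=E_{P_0}$. Deviation and error are tied to risk and regret by

$$\mathcal D(X)=\mathcal R(X)-E[X],\qquad\mathcal E(X)=\mathcal V(X)-E[X].\tag{5.1}$$

**Definition 5.1** (subaversity, deviation and error [9]). *The subaversity axioms are*

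- (R0) *$\mathcal R\ge E$, and each nonconstant $X$ has $\mathcal R(\lambda X)>\lambda E[X]$ for some $\lambda>0$,*
- (V0) *$\mathcal V\ge E$, and each nonzero $X$ has $\mathcal V(\lambda X)>\lambda E[X]$ for some $\lambda>0$,*
- (D0) *$\mathcal D\ge0$, and each nonconstant $X$ has $\mathcal D(\lambda X)>0$ for some $\lambda>0$,*
- (E0) *$\mathcal E\ge0$, and each nonzero $X$ has $\mathcal E(\lambda X)>0$ for some $\lambda>0$.*

*Aversity means that $\lambda=1$ always works. The other axioms for $\mathcal D$ and $\mathcal E$ are*

- (D1), (E1) *the functional is closed and convex,*
- (D2) *$\mathcal D$ vanishes on constants,*
- (E2) *the constants at which $\mathcal E$ vanishes form a bounded set containing $0$,*
- (D3), (E3) *the value at $-Z$ is at most $E[Z]$ whenever $Z\ge0$,*
- (D4), (E4) *the functional is positively homogeneous.*

In display (5.5) of [9], the strict inequality in (E0) is printed with $\lambda E[X]$ on the right. We read it as $0$, which is what (5.1) requires and what the proof there uses.

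**Theorem 5.2** (subaversity arising from a divergence). *Let $\mathcal J$ be a stochastic divergence from the fully supported distribution $P_0$. Its risk measure $\mathcal R$ is subaverse, and so is every coherent regret $\mathcal V$ producing $\mathcal R$. The same holds for the associated $\mathcal D$ and $\mathcal E$. Each $\mathcal R_\beta$ is averse.*

**Proof.** We have $\mathcal V\ge\mathcal R\ge E$ by (4.3) and (3.3), and $\mathcal R_\beta\ge E$ because $\mathcal J(P_0)=0$.

Let $X$ be nonconstant. Then $\mathcal R^\infty(X)\ge\max X>E[X]$, which gives the strict inequalities in (R0) and (V0). By (3.2), some $P\in\operatorname{dom}\mathcal J$ has $E_P[X]>E[X]$. For small $t>0$ the distribution $(1-t)P_0+tP$ has penalty at most $\beta$, so $\mathcal R_\beta(X)>E[X]$.

For nonzero constants, (V0) follows from (V2). Subtracting $E$ gives (D0) and (E0). □

Subaversity cannot in general be improved to aversity here. For $\mathcal K(Y)=\sum_\omega|Y(\omega)-P_0(\omega)|$ on $\mathbf L_+$, one has $\mathcal V(X)=\mathcal R(X)=E[X]$ whenever $-1\le X\le1$.

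**Theorem 5.3** (the coherent subaverse quadrangle). *With $P_0$ fully supported, relations (5.1) make (R0)–(R3) equivalent to (D0)–(D3), and (V0)–(V3) equivalent to (E0)–(E3). For $\mathcal V$ and $\mathcal E$ with these properties, the formulas*

$$\mathcal R(X)=\min_C\{C+\mathcal V(X-C)\},\qquad\mathcal D(X)=\min_C\mathcal E(X-C)$$

*define functionals that satisfy (5.1), (R0)–(R3) and (D0)–(D3). Both minima are attained on the same nonempty compact interval $\mathcal S(X)$. All of this remains true when (R4), (V4), (D4) and (E4) are added.*

**Proof.** The axioms numbered 0, 1, 2 and 4 translate directly, the inequality in (V2) being part of (V0).

For $\mathcal F=\mathcal R$ or $\mathcal V$, axiom (D3) or (E3) says that $\mathcal F(-Z)\le0$ for $Z\ge0$. This follows from monotonicity and $\mathcal F(0)=0$. Conversely, with convexity it gives

$$\mathcal F((1-t)X-Z)\le(1-t)\mathcal F(X)+t\mathcal F(-Z/t)\le(1-t)\mathcal F(X)\qquad(0<t<1).$$

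Letting $t\searrow0$ and using closedness, we get $\mathcal F(X-Z)\le\mathcal F(X)$.

Since $\mathcal E(X-C)=C+\mathcal V(X-C)-E[X]$, Theorem 4.4 now supplies every assertion except (R0) and its equivalent (D0). From $\mathcal V\ge E$ we get $\mathcal R\ge E$. For nonconstant $X$, let $C$ attain the minimum in (4.4). Then $X-C\ne0$, so (V0) and the monotonicity in (3.1) give

$$\mathcal R^\infty(X)=C+\mathcal V^\infty(X-C)>C+E[X-C]=E[X].$$

This proves (R0). □
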